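# Making More Columns Count: Exact Optimality of Gaussian PCA and the Limits of Uniform Nyström Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank-$k$ Nyström method samples $m$ columns of a positive semidefinite matrix and keeps the $k$ leading eigenvectors of the inner submatrix. This amounts to principal component analysis (PCA) on $m$ samples. Large-scale variants assume that a larger $m$ gives a smaller error. However, existing error bounds do not decide whether this is true. In this paper, we first prove that for zero-mean Gaussian data, PCA is exactly minimax for each fixed nonsingular covariance spectrum, and has the smallest risk of all rotation-equivariant estimators. This holds in every dimension and for every $m\ge k$, for a class of losses that includes the reconstruction error and the squared Frobenius distance between projectors. Hence, more Gaussian data never increases these risks. Likewise, with a Gaussian sampling matrix, the expected trace-norm error of the Nyström method never increases with $m$. On the other hand, the assumption fails for uniform column sampling. There, the worst-case ratio between the expected errors with $m$ and with $k$ columns is exactly $\binom mk$, in every unitarily invariant norm.

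## 1. Introduction

Low-rank approximation of a kernel or covariance matrix is a basic step in dimensionality reduction, clustering and manifold learning. When the matrix is too large or unknown, the approximation has to be computed from a sample. The Nyström method (Williams & Seeger, 2001; Drineas & Mahoney, 2005) decomposes an $m\times m$ inner matrix $W$ and extends its $k$ leading eigenvectors to the whole data set. In feature space, this is PCA on $m$ points.

Li et al. (2010) took it as evident that accuracy improves with $m$. They therefore chose a very large $m$, and decomposed $W$ by a randomized SVD (Halko et al., 2011). Their design rests on two beliefs: a larger sample is better, and the exact leading eigenvectors of $W$ are the right target for the inner solver.

However, neither belief follows from the known theory. Without truncation, extra columns enlarge the approximating subspace, and the error can only decrease. At a fixed rank, extra columns move the subspace, and they may move it the wrong way. An upper bound that decreases with $m$ does not exclude this. Similarly, the leading eigenvectors fit the sample best, but another choice might fit the unseen data better. To our knowledge, both questions have been open even for PCA on Gaussian data with a general covariance.

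In this paper, we show that the second belief implies the first, and prove both in the Gaussian setting. The main result is an exact finite-sample optimality theorem for PCA. An estimator that is told all the population eigenvalues still cannot improve on the worst-case reconstruction error of PCA by any amount. Earlier minimax results for general spectra determine the risk only up to constant factors, and under conditions on the eigenvalues. The proof rests on a new correlation inequality on the orthogonal group.

For uniform column sampling on an arbitrary matrix, the first belief is false. We find the exact factor by which $m$ columns can be worse than $k$ columns. The expected error can keep increasing until about a fraction $k/(k+1)$ of all columns has been sampled. For $k\ge2$, a similar failure occurs with the Gaussian kernel.

Section 2 reviews the background. Section 3 presents the results for Gaussian sampling, and Section 4 those for uniform sampling. Section 5 concludes, and the proofs are in the appendix.

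**Notations** We write $[d]=\{1,\dots,d\}$. The pseudo-inverse, range and $i$th largest singular value of $A$ are $A^+$, $\mathrm{ran}(A)$ and $\sigma_i(A)$, and $P_A$ is the orthogonal projector onto $\mathrm{ran}(A)$. For a positive semidefinite (psd) matrix $A$, $s_r(A)$ is the $r$th elementary symmetric polynomial of its eigenvalues. Thus $s_1(A)=\mathrm{Tr}(A)$ is the trace norm $\|A\|_*$. A diagonal matrix is *ordered* if its diagonal is non-increasing. Integrals over the orthogonal group $\mathbb O(d)$ use the Haar probability measure. For a set $\alpha$, $\alpha-j+l$ is the set obtained by replacing $j$ with $l$.

## 2. Related Works

### 2.1. Nyström Method

Let $G\in\mathbb R^{n\times n}$ be psd and $S\in\mathbb R^{n\times m}$ be a sampling matrix. In *uniform sampling*, $S$ consists of $m$ columns of the identity, drawn uniformly without replacement. In *Gaussian sampling*, $S$ has independent standard normal entries (Gittens & Mahoney, 2016). Put $C=GS$ and $W=S^TGS$. For a fixed rank $k\le m$, the standard approximation is

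$$\tilde G_m=CW_k^+C^T, \tag{1}$$

where $W_k$ is a best rank-$k$ approximation of $W$.

More generally, an *inner rule* computes a matrix $Q\in\mathbb R^{m\times k}$ from $W$ and independent random numbers, and returns

$$\hat G=CQ(Q^TWQ)^+Q^TC^T. \tag{2}$$

Taking the leading eigenvectors of $W$ gives (1). The scheme analyzed by Li et al. (2010) is equivalent to $Q=W^q\Omega$ with $\Omega$ Gaussian, where our $k$ includes their over-sampling. Each expert of the ensemble Nyström method (Kumar et al., 2009) is also an inner rule.

Write $G=X^TX$ and $Y=XS$. Then $W=Y^TY$, $C=X^TY$, and

$$G-\hat G=X^T(I-P_{YQ})X. \tag{3}$$

For (1), $\mathrm{ran}(YQ)$ is the leading eigenspace of $YY^T$, which is the PCA subspace of the sample $Y$.

Truncating $CW^+C^T$ itself (Tropp et al., 2017) is not an inner rule. Its standard implementation spends $O(nm^2)$ time on $C$, while (2) spends $O(nmk)$. Dereziński et al. (2020) found that the approximation factor of column selection can rise and fall as the rank changes. Here the rank is fixed, and we study the error itself.

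### 2.2. Monotone Learning

Viering et al. (2019) asked which learners improve in expectation with every additional sample. Empirical risk minimization can fail to do so (Loog et al., 2019), although classifiers can be modified to have this property (Bousquet et al., 2022). Positive results for standard estimators include optimally tuned ridge regression with isotropic Gaussian inputs (Nakkiran et al., 2021), and Gaussian maximum likelihood under the Kullback–Leibler loss (Sellke & Yin, 2025). These do not concern eigenvectors.

### 2.3. Optimality of PCA

Minimax rates for principal subspaces were obtained by Cai et al. (2013) and Vu & Lei (2013). For a fixed spectrum, Wahl (2022) used orthogonal invariance to derive lower bounds that complement the upper bounds of Reiß & Wahl (2020). These results do not identify an exactly minimax estimator.

The closest exact result is due to Sheena & Takemura (1992). They showed that under Stein's loss, an equivariant covariance estimator should preserve the order of the sample eigenvalues. That loss, like the likelihood, involves the inverse covariance. The reconstruction error involves the covariance itself. Its values along the sample eigenvectors were computed in a high-dimensional limit by Ledoit & Péché (2011).

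We borrow two tools. One is the classical link between equivariant rules and Bayes rules under a Haar prior (Eaton, 1989). The other is the eigenvector moment flow of Bourgade & Yau (2017), in an antisymmetric form like that of Benigni (2021). The new step is to show that this flow preserves an order.

## 3. Gaussian Sampling

### 3.1. Exact Optimality of PCA

Fix $1\le k<d$, $m\ge k$, and an ordered matrix $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_d>0$. The columns of $Y\in\mathbb R^{d\times m}$ are independent $N(0,\Sigma)$ vectors, where $\Sigma=O\Lambda O^T$ and $O\in\mathbb O(d)$ is unknown. An *estimator* $\hat V$ maps $Y$, possibly at random, to a $k$-dimensional subspace. We identify a subspace with any orthonormal basis $V\in\mathbb R^{d\times k}$ of it. The estimator is *equivariant* if $\hat V(RY)$ has the law of $R\hat V(Y)$ for every $R\in\mathbb O(d)$.

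A function $F$ on the $k$-subsets of $[d]$ is *increasing* if

$$F(\alpha-j+l)\ge F(\alpha)\quad\text{whenever } j\in\alpha,\ l\notin\alpha,\ j<l.$$

Let $V[\alpha]$ be the submatrix of $V$ with rows in $\alpha$, and define

$$\ell_F(V)=\sum_{|\alpha|=k}F(\alpha)\det(V[\alpha])^2. \tag{4}$$

The loss of $V$ is $\ell_F(O^TV)$, and the risk of an estimator is $\mathcal R(\hat V,O)=\mathbb E\,\ell_F(O^T\hat V)$. By Lemma 1, each of the following losses comes from an increasing $F$.

1. The *linear losses* $\mathrm{Tr}(ODO^T(I-P_V))$, with $D$ ordered. The choice $D=\Lambda$ gives the reconstruction error. The choice $D=\mathrm{diag}(2I_k,0)$ gives $\|P_V-P_*\|_F^2$, where $P_*$ projects onto the first $k$ columns of $O$.
2. The losses $s_r((I-P_V)\Sigma(I-P_V))$, for every $r\ge1$.
3. The negative generalized variance $-\det(V^T\Sigma V)$.

PCA returns the leading $k$-dimensional eigenspace $\hat V_m$ of $YY^T$, which is almost surely unique. It is equivariant, so its risk $\mathcal R_m$ does not depend on $O$.

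We first state the correlation inequality. For diagonal $A$ and $B$, let $\mu_{A,B}$ be the probability measure on $\mathbb O(d)$ with density proportional to $\exp\mathrm{Tr}(AHBH^T)$. Let $h_i$ be the $i$th column of $H$, and $H_\alpha$ the submatrix with columns in $\alpha$.

**Proposition 1.** *If $A$ and $B$ are ordered and $F$ is increasing, then*

$$\bar F(\alpha)=\int\ell_F(H_\alpha)\,d\mu_{A,B}(H)$$

*is also increasing.*

For $k=1$, this says that $\mathbb E\,h_i^TDh_i$ is non-increasing in $i$ for every ordered $D$. The case $D=A$ follows by swapping two columns of $H$. However, PCA requires $A=-\frac12\Lambda^{-1}$ and $D=\Lambda$, and these two forms can rank a pair of orthogonal vectors in opposite ways. An example is $\Lambda=\mathrm{diag}(4,2,1)$ with the vectors $e_2$ and $(e_1+e_3)/\sqrt2$. Our proof instead generates $\mu_{A,B}$ by a diffusion and follows the order through time.

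The main result is the following.

**Theorem 1.** *In the Gaussian model above, let $F$ be increasing. Every estimator $\hat V$, even one that knows $\Lambda$ and $F$, satisfies*

$$\sup_{O}\mathcal R(\hat V,O)\ \ge\ \int\mathcal R(\hat V,O)\,dO\ \ge\ \mathcal R_m. \tag{5}$$

*Thus PCA is exactly minimax. Moreover:*

1. *Every equivariant estimator has $\mathcal R(\hat V,O)\ge\mathcal R_m$ for every $O$.*
2. *$\mathcal R_{m+1}\le\mathcal R_m$ for every $m\ge k$.*
3. *Suppose the loss is linear, and neither $D$ nor $\Lambda$ is a multiple of the identity. Then $\mathcal R_{m+1}<\mathcal R_m$, and the last inequality in (5) is strict unless $\hat V=\hat V_m$ almost surely.*

Hence, for these losses, a lower bound on the risk of PCA is automatically a minimax lower bound with the same constant. Part 2 also holds for centered PCA with an unknown mean, since the centered scatter matrix of $m+1$ samples has the law of $YY^T$.

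The same argument gives an analogue of the Sheena–Takemura theorem for the Frobenius loss.

**Corollary 1.** *Let $m\ge d$ and $YY^T=UBU^T$, with $U$ orthogonal and $B$ ordered. Consider an estimator $\hat\Sigma=U\,\mathrm{diag}(\psi(B))\,U^T$. Sorting the entries of $\psi(B)$ into non-increasing order does not increase $\mathbb E\|\hat\Sigma-\Sigma\|_F^2$, for any $\Sigma\succ0$.*

### 3.2. Error Analysis for the Nyström Method

#### 3.2.1. Number of Columns

**Theorem 2.** *Let $G$ be any psd matrix, and use Gaussian sampling with $m\ge k$. For every inner rule and every $r\ge1$,*

$$\mathbb E\,s_r(G-\tilde G_m)\le\mathbb E\,s_r(G-\hat G).$$

*In particular,*

$$\mathbb E\|G-\tilde G_{m+1}\|_*\le\mathbb E\|G-\tilde G_m\|_*. \tag{6}$$

*Inequality (6) is strict if $\mathrm{rank}(G)>k$ and the nonzero eigenvalues of $G$ are not all equal.*

This also covers ensembles of rank-$k$ experts whose weights are nonnegative, sum to one, and depend only on $W$. The trace-norm error of such an ensemble equals the mean error of the inner rule that picks one expert according to the weights. Hence, it cannot beat (1) in expectation.

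Gaussian sampling needs a pass over all of $G$. For uniform sampling, the same conclusion holds when the data are Gaussian and the kernel is linear.

**Corollary 2.** *Let $G=X^TX$, where $X$ has $n$ independent $N(0,\Sigma)$ columns in $\mathbb R^d$, with $\Sigma\succ0$ and $d>k$. Use uniform sampling with $k\le m\le n$, and average over both $X$ and $S$. Then (1) has the smallest expected trace-norm error among inner rules, and this error is non-increasing in $m$.*

#### 3.2.2. Number of Power Iterations

Let $\hat G_{m,q}$ be (2) with $Q=W^q\Omega$, where $\Omega\in\mathbb R^{m\times k}$ is an independent standard Gaussian matrix.

**Theorem 3.** *Let $G$ be any psd matrix, and use Gaussian sampling with $m\ge k$. Then $\mathbb E\|G-\hat G_{m,q}\|_*$ is non-increasing in $q=0,1,2,\dots$. It equals $\mathbb E\|G-\tilde G_k\|_*$ at $q=0$, and tends to $\mathbb E\|G-\tilde G_m\|_*$ as $q\to\infty$.*

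In other words, in this model, a large sample with a randomized inner SVD is never worse than $k$ columns with an exact one. Monotonicity of subspace iteration is known when the iteration uses the matrix being approximated (Persson et al., 2023). Here, the iteration sees only $W$, while the error is measured on $G$.

## 4. Uniform Sampling

In this section, $\|\cdot\|$ is any unitarily invariant norm, and $\mathcal E_m=\mathbb E\|G-\tilde G_m\|$ under uniform sampling. Ties in the choice of $W_k$ may be broken arbitrarily.

### 4.1. Upper Bound

**Theorem 4.** *For every psd $G$ and $k\le m\le n$, we have $\mathcal E_m\le\binom mk\mathcal E_k$.*

### 4.2. Matrices on Which More Columns Hurt

**Theorem 5.** *Let $n\ge k+2$.*

1. *There are $n\times n$ psd matrices $G_\varepsilon$ of rank $k+1$ such that, for all $k\le m\le n$,*
$$\lim_{\varepsilon\to0}\frac{\mathcal E_m}{\mathcal E_k}=\binom mk\frac{n-m}{n-k}.$$
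2. *If $k\ge2$, there are Gaussian kernel matrices $G_\varepsilon$ of $n$ distinct points in $\mathbb R^k$ such that, for all $k\le m\le n$,*
$$\lim_{\varepsilon\to0}\frac{\mathcal E_m}{\mathcal E_k}=\frac1k\binom m{k-1}\frac{n-m}{n-k}.$$

Letting $n\to\infty$ in part 1 shows that the factor $\binom mk$ in Theorem 4 is the best possible. For example, at $k=10$, going from 10 to 20 columns can multiply the expected error by a factor arbitrarily close to 184,756.

Comparing consecutive limits shows that, for small $\varepsilon$, $\mathcal E_{m+1}>\mathcal E_m$ whenever $k\le m<(kn-1)/(k+1)$ in part 1. In part 2, this holds whenever $k\le m<((k-1)n-1)/k$. The absolute errors in part 2 are small, so there is no conflict with the usual additive bounds.

Replacing the Gaussian entries of $S$ by random signs also destroys monotonicity. Take $k=1$ and $G=\mathrm{diag}(1+\varepsilon,1)$, and let $t=\sum_jS_{1j}S_{2j}$. The error is $1+\varepsilon\sin^2\theta$, where $\theta$ is the angle between $e_1$ and the PCA direction. As $\varepsilon\to0$, $\sin^2\theta$ tends to $1/2$ if $t\ne0$, and it is $0$ if $t=0$. Its mean thus tends to $1/4$ for $m=2$, but to $1/2$ for $m=3$.

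## 5. Conclusion

For Gaussian data and the losses in (4) with increasing $F$, PCA is exactly minimax for every nonsingular spectrum, and its risk never increases with the sample size. Under Gaussian sampling, this justifies using a large inner matrix and decomposing it accurately, when the error is measured in expected trace norm. Under uniform sampling, the same strategy can lose a factor arbitrarily close to $\binom mk$ against the smallest sample, and no more. The positive results do not cover the spectral or Frobenius norm of $G-\tilde G_m$. Whether these are monotone under Gaussian sampling is left open.

## A. Existing Results

Let $Z(t)$ be a symmetric matrix whose entries $Z_{jl}$ ($j<l$) and $Z_{jj}/\sqrt2$ are independent standard Brownian motions. For a function on $\mathbb O(d)$, let $\partial_{jl}$ be the derivative at $\theta=0$ along the rotation

$$(h_j,h_l)\mapsto(h_j\cos\theta+h_l\sin\theta,\ -h_j\sin\theta+h_l\cos\theta).$$

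The following describes Dyson Brownian motion and its eigenvector flow, with time rescaled.

**Proposition 2.** *[Section 2, (Bourgade & Yau, 2017); see also Section 4.3, (Anderson et al., 2010)] Let $A=\mathrm{diag}(a)$ with $a_1>\dots>a_d$. There is a continuous process $(x(t),H(t))$ in $\mathbb R^d\times\mathbb O(d)$, started at $(a,I)$, such that:*

1. *$H(t)\,\mathrm{diag}(x(t))\,H(t)^T$ has the law of $A+Z(t)$.*
2. *Almost surely, $x_1(t)>\dots>x_d(t)$ for all $t\ge0$.*
3. *Given the whole path $x(\cdot)$, $H(t)$ is a diffusion with generator $\frac12\sum_{j<l}(x_j(t)-x_l(t))^{-2}\partial_{jl}^2$.*

**Proposition 3.** *[Weyl's formula, (Anderson et al., 2010)] Up to a constant, Lebesgue measure on symmetric matrices is the image of $\prod_{j<l}(x_j-x_l)\,dx\,dH$ on $\{x_1>\dots>x_d\}\times\mathbb O(d)$ under $(x,H)\mapsto H\,\mathrm{diag}(x)H^T$.*

## B. Preliminaries

For $V=[v_1,\dots,v_k]$, the exterior product $\wedge V=v_1\wedge\dots\wedge v_k$ has coordinates $\det V[\alpha]$. If $V$ is orthonormal, this is a unit vector, and

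$$\ell_F(V)=(\wedge V)^T\mathbf F(\wedge V), \tag{7}$$

where $\mathbf F$ is the diagonal matrix with entries $F(\alpha)$. For any $V$ and $z$, we have $\|(\wedge V)\wedge z\|=\|\wedge V\|\,\|(I-P_V)z\|$.

**Lemma 1.** *The three types of losses in Section 3.1 have the form $\ell_F(O^TV)$ with $F$ increasing.*

*Proof.* We may take $O=I$. By the Cauchy–Binet formula, for diagonal $M$,

$$\det(V^TMV)=\sum_\alpha\det(V[\alpha])^2\prod_{i\in\alpha}M_{ii}. \tag{8}$$

Taking $M=I+tD$ and comparing the coefficients of $t$ gives the first type, with $F(\alpha)=\sum_{i\notin\alpha}D_{ii}$. Taking $M=\Lambda$ gives the third, with $F(\alpha)=-\prod_{i\in\alpha}\lambda_i$.

For the second type, let $[V,V_\perp]$ be orthogonal. Complementary minors of an orthogonal matrix agree up to sign. Applying (8) to $V_\perp$ therefore gives

$$\det(I+tV_\perp^T\Lambda V_\perp)=\sum_\alpha\det(V[\alpha])^2\prod_{i\notin\alpha}(1+t\lambda_i).$$

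So $F(\alpha)$ is the $r$th elementary symmetric polynomial of $(\lambda_i)_{i\notin\alpha}$. All three functions are increasing, since $D$ and $\Lambda$ are ordered and $\Lambda\succ0$. □

**Lemma 2.** *A function $f$ on $k$-subsets is increasing if $f(\alpha-i+(i+1))\ge f(\alpha)$ whenever $i\in\alpha$ and $i+1\in[d]\setminus\alpha$. An increasing function attains its minimum at $[k]$.*

*Proof.* Let $j\in\alpha$, $l\notin\alpha$ and $j<l$. List the elements of $\alpha$ in $[j,l)$ as $j=i_1<\dots<i_s$. Slide $i_s$ to $l$ by unit steps, then $i_{s-1}$ to $i_s$, and so on. Each step enters a vacant position, and the result is $\alpha-j+l$.

For the second claim, any $\alpha$ is reached from $[k]$ by replacing the elements of $[k]\setminus\alpha$ with larger ones. □

**Lemma 3.** *For diagonal $A,B$ and orthonormal $V\in\mathbb R^{d\times k}$,*

$$\int\ell_F(HV)\,d\mu_{A,B}(H)=\ell_{\bar F}(V).$$

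*Proof.* Substitute $\wedge(HV)=\sum_\alpha\det(V[\alpha])\,(\wedge H_\alpha)$ into (7). If $\alpha\ne\beta$, pick an index $i$ in exactly one of them. Replacing $h_i$ by $-h_i$ preserves $\mu_{A,B}$ and negates $(\wedge H_\alpha)^T\mathbf F(\wedge H_\beta)$. Hence, all cross terms integrate to zero. □

## C. Proofs of the Results in Section 3

For $x_1>\dots>x_d$, put $c_{jl}=(x_j-x_l)^{-2}$ and $\bar c=\sum_{j<l}c_{jl}$. Define an operator on functions of $k$-subsets by

$$(L_xf)(\alpha)=\sum_{j\in\alpha,\ l\notin\alpha}c_{jl}\,\big(f(\alpha-j+l)-f(\alpha)\big). \tag{9}$$

**Lemma 4.** *If $f$ is increasing and $0\le\tau\le1/(2\bar c)$, then $f+\tau L_xf$ is increasing.*

*Proof.* By Lemma 2, it suffices to compare $\alpha=\gamma\cup\{i\}$ and $\beta=\gamma\cup\{i+1\}$, where $i,i+1\notin\gamma$. Put $\Delta=f(\beta)-f(\alpha)\ge0$ and $N=[d]\setminus(\alpha\cup\beta)$. Since $x$ is decreasing,

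$$c_{j,i}\ge c_{j,i+1}\ \text{ for } j<i,\qquad c_{j,i}\le c_{j,i+1}\ \text{ for } j>i+1. \tag{10}$$

We split the terms of $(L_xf)(\beta)-(L_xf)(\alpha)$ into four groups.

(a) The moves between $i$ and $i+1$ contribute $-2c_{i,i+1}\Delta$.

(b) For $j\in\gamma$ and $l\in N$, the move $j\to l$ is available from both sets. It contributes

$$c_{jl}\big(f(\beta-j+l)-f(\alpha-j+l)-\Delta\big)\ \ge\ -c_{jl}\Delta.$$

(c) For $l\in N$, the move $i+1\to l$ from $\beta$ and the move $i\to l$ from $\alpha$ both lead to $\eta=\alpha-i+l$. They contribute

$$(c_{l,i+1}-c_{l,i})\big(f(\eta)-f(\alpha)\big)-c_{l,i+1}\Delta.$$

The two factors in the product are both nonnegative if $l>i+1$, and both nonpositive if $l<i$. This uses (10) and that $f$ is increasing. So the contribution is at least $-c_{l,i+1}\Delta$.

(d) For $j\in\gamma$, the move $j\to i$ from $\beta$ and the move $j\to i+1$ from $\alpha$ both lead to $\eta=\alpha-j+(i+1)$. They contribute

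$$(c_{j,i}-c_{j,i+1})\big(f(\eta)-f(\alpha)\big)-c_{j,i}\Delta.$$

The two factors are both nonnegative if $j<i$, and both nonpositive if $j>i+1$. So the contribution is at least $-c_{j,i}\Delta$.

These groups contain every move, and each unordered pair of indices occurs in at most one of the lower bounds. Thus $(L_xf)(\beta)-(L_xf)(\alpha)\ge-2\bar c\Delta$, and

$$(f+\tau L_xf)(\beta)-(f+\tau L_xf)(\alpha)\ge(1-2\tau\bar c)\Delta\ge0.$$

□

**Proof of Proposition 1:**

*Proof.* First, let $A$ have distinct diagonal entries, and take the process of Proposition 2. Put $\varphi_\alpha(H)=\ell_F(H_\alpha)$.

Consider the rotation of columns $j$ and $l$. If both or neither belong to $\alpha$, then $\wedge H_\alpha$ is unchanged. If $j\in\alpha$ and $l\notin\alpha$, it becomes $\cos\theta\,(\wedge H_\alpha)\pm\sin\theta\,(\wedge H_{\alpha-j+l})$. In that case, (7) gives

$$\partial_{jl}^2\varphi_\alpha=2(\varphi_{\alpha-j+l}-\varphi_\alpha).$$

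Let $f_t(\alpha)=\mathbb E[\varphi_\alpha(H(t))\mid x(\cdot)]$. For almost every path $x(\cdot)$, the coefficients $c_{jl}$ are continuous and bounded on $[0,1]$. By part 3 of Proposition 2 and Dynkin's formula,

$$\frac{d}{dt}f_t=L_{x(t)}f_t,\qquad f_0=F.$$

The Euler approximations of this linear equation converge to $f_1$. By Lemma 4, they are increasing functions once the step size is small enough. Hence, $f_1$ is almost surely increasing, and so is

$$\alpha\mapsto\mathbb E[f_1(\alpha)\mid x(1)]=\mathbb E[\varphi_\alpha(H(1))\mid x(1)]. \tag{11}$$

The function $\varphi_\alpha$ does not depend on the signs of the columns. So $\varphi_\alpha(H(1))$ is a function of $M=H(1)\,\mathrm{diag}(x(1))H(1)^T$. The density of $M$ is proportional to

$$\exp\big(-\tfrac14\mathrm{Tr}(M-A)^2\big)\ \propto\ \exp\big(-\tfrac14\mathrm{Tr}M^2\big)\exp\big(\tfrac12\mathrm{Tr}(AM)\big).$$

By Proposition 3, (11) equals $\bar F(\alpha)$ with $B=\frac12\mathrm{diag}(x(1))$. Moreover, $x(1)$ has a positive density on $\{x_1>\dots>x_d\}$. The claim thus holds for almost every ordered $B$. Since $\bar F$ is continuous in $(A,B)$, it holds for all ordered $A$ and $B$. □

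For an ordered $D$, define

$$\bar D=\int H^TDH\,d\mu_{A,B}(H). \tag{12}$$

This matrix is diagonal, by the sign symmetry used in Lemma 3. If $A$ and $B$ are ordered, then so is $\bar D$. This is Proposition 1 with $k=1$ and $F(\{i\})=-D_{ii}$.

**Lemma 5.** *Let $A$ and $D$ be ordered and not multiples of the identity. Let $k<d$, $k\le\rho\le d$, and $B=\mathrm{diag}(b_1,\dots,b_\rho,0,\dots,0)$. Then $\bar D_{kk}>\bar D_{k+1,k+1}$ for almost every $b_1>\dots>b_\rho>0$.*

*Proof.* The difference is nonnegative, and is a positive multiple of

$$g(b)=\int(h_k^TDh_k-h_{k+1}^TDh_{k+1})\exp\Big(\sum_{i\le\rho}b_i\,h_i^TAh_i\Big)dH.$$

This function is real-analytic on $\mathbb R^\rho$, so it suffices to show that it is not identically zero. Under the Haar measure, $h_k$ is uniform on the sphere, and

$$\mathbb E[h_{k+1}^TDh_{k+1}\mid h_k]=\frac{\mathrm{Tr}D-h_k^TDh_k}{d-1}.$$

Therefore,

$$\frac{\partial g}{\partial b_k}(0)=\frac d{d-1}\mathrm{Cov}(h_k^TDh_k,\,h_k^TAh_k)=\frac{2\sum_{i<j}(D_{ii}-D_{jj})(A_{ii}-A_{jj})}{d(d-1)(d+2)}>0.$$

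□

**Proof of Theorem 1:**

*Proof.* Give $O$ the Haar prior, so that the integral in (5) is the Bayes risk. Write $YY^T=UBU^T$, with $U$ orthogonal and $B$ ordered. The matrix $A=-\frac12\Lambda^{-1}$ is also ordered. As a function of $O$, the likelihood is proportional to

$$\exp\big(-\tfrac12\mathrm{Tr}(O\Lambda^{-1}O^TYY^T)\big)=\exp\mathrm{Tr}(AHBH^T),\qquad H=O^TU.$$

Hence, given $Y$, the matrix $H$ has law $\mu_{A,B}$. Since $O^TV=H(U^TV)$, Lemma 3 shows that the posterior expected loss of a subspace $V$ is

$$\sum_\alpha\bar F(\alpha)\det\big((U^TV)[\alpha]\big)^2.$$

The weights are nonnegative and sum to one. By Proposition 1 and Lemma 2, the sum is at least $\bar F([k])$. This value is attained by the first $k$ columns of $U$, that is, by PCA. Averaging over $Y$ proves (5).

An equivariant estimator has constant risk, which gives part 1. Applying PCA to the first $m$ of $m+1$ samples is an equivariant estimator, which gives part 2.

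For part 3, the posterior expected loss is

$$\mathrm{Tr}\big(\bar D\,(I-P_{U^TV})\big). \tag{13}$$

The $\rho=\min\{m,d\}$ nonzero eigenvalues of $YY^T$ have a joint density. By Lemma 5, $\bar D_{kk}>\bar D_{k+1,k+1}$ almost surely, and then PCA is the only minimizer of (13). This proves the claim on equality in (5).

Finally, suppose that $\hat V_m=\hat V_{m+1}$. This subspace is then invariant under $y_{m+1}y_{m+1}^T$. So the new sample $y_{m+1}$ lies in $\hat V_m$ or is orthogonal to it. This has probability zero, and hence $\mathcal R_{m+1}<\mathcal R_m$. □

**Proof of Corollary 1:**

*Proof.* Both the original and the sorted estimator have risks that do not depend on $O$. We may therefore use the Haar prior. With $D=\Lambda$ in (12), the posterior expected loss is

$$\|\Lambda\|_F^2+\sum_i\psi_i^2-2\sum_i\psi_i\bar D_{ii}.$$

Since $\bar D$ is ordered, the result follows from the rearrangement inequality. □

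**Proof of Theorem 2:**

*Proof.* Write $G=X^TX$, where $X\in\mathbb R^{d\times n}$ and $d=\mathrm{rank}(G)$. The columns of $Y=XS$ are independent $N(0,\Sigma)$ vectors, with $\Sigma=XX^T\succ0$. If $d\le k$, then $\tilde G_m=G$ almost surely, and there is nothing to prove.

Let $d>k$. Replacing $Y$ by $RY$, with $R$ orthogonal, leaves $W=Y^TY$ unchanged. Thus $\mathrm{ran}(YQ)$ is equivariant. If its dimension is below $k$, complete it by uniformly random orthogonal directions. This preserves equivariance. It can only decrease (3) in the psd order, and so does not increase $s_r$.

For any orthogonal projector $P$, the matrices $X^T(I-P)X$ and $(I-P)\Sigma(I-P)$ have the same nonzero eigenvalues. The first claim now follows from part 1 of Theorem 1, with the second type of loss. Inequality (6) and its strict form follow from parts 2 and 3, with $D=\Lambda$. □

**Proof of Corollary 2:**

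*Proof.* By exchangeability, assume that $Y$ consists of the first $m$ columns $x_1,\dots,x_m$ of $X$. By (3),

$$\|G-\hat G\|_*=\|(I-P_{YQ})Y\|_F^2+\sum_{i>m}\|(I-P_{YQ})x_i\|^2.$$

PCA minimizes the first term, by the Eckart–Young theorem. The second term has mean $(n-m)\,\mathbb E\,\mathrm{Tr}(\Sigma(I-P_{YQ}))$, which PCA minimizes as in the preceding proof. For $m>k$, applying (1) to the first $m-1$ sampled columns is an inner rule. This gives the monotonicity. □

**Proof of Theorem 3:**

*Proof.* Use the notation of the proof of Theorem 2. If $d\le k$, all the errors vanish almost surely, so let $d>k$. The estimator $\mathrm{ran}(YW^q\Omega)$ is equivariant. Its risk is therefore the mean of (13) with $D=\Lambda$, and it suffices to show that (13) is non-increasing in $q$.

We have $U^TYW^q\Omega=B^qU^TY\Omega$. Only the first $\rho=\min\{m,d\}$ rows are nonzero, so we restrict all matrices to these coordinates. There, $K=\log B$ is ordered, and $U^TY\Omega$ almost surely has rank $k$. For real $q\ge0$, let $\Pi$ be the projector onto the range of $e^{qK}U^TY\Omega$. Then

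$$\frac{d\Pi}{dq}=(I-\Pi)K\Pi+\Pi K(I-\Pi).$$

Using $\Pi_{ii}=\sum_j\Pi_{ij}^2$,

$$\frac{d}{dq}\mathrm{Tr}(\bar D\Pi)=\sum_{i,j}\Pi_{ij}^2(\bar D_{ii}-\bar D_{jj})(K_{ii}-K_{jj})\ge0,$$

because $\bar D$ and $K$ are both ordered. This proves the monotonicity.

For $q=0$, let $\bar\Omega$ be an orthonormal basis of $\mathrm{ran}(\Omega)$. Then $\mathrm{ran}(Y\Omega)=\mathrm{ran}(Y\bar\Omega)$, and $Y\bar\Omega$ has $k$ independent $N(0,\Sigma)$ columns. So $\hat G_{m,0}$ has the law of $\tilde G_k$.

Finally, almost surely $B_{kk}>B_{k+1,k+1}$ and the top $k\times k$ block of $U^TY\Omega$ is invertible. Hence, $\mathrm{ran}(YW^q\Omega)\to\hat V_m$ as $q\to\infty$, and bounded convergence gives the limit. □

## D. Proofs of the Results in Section 4

Write $G=X^TX$ and $Y=XS$. Let $P$ be the projector in (3) for the standard approximation (1). Thus $P=P_Y$ if $\mathrm{rank}(Y)\le k$, and otherwise $P$ projects onto $k$ leading left singular vectors of $Y$. Let $Y_\alpha$ be the submatrix of $Y$ with columns in $\alpha$.

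**Lemma 6.** *For every $Y$ with $m\ge k$ columns,*

$$I-P\ \preceq\sum_{\alpha\subseteq[m],\ |\alpha|=k}(I-P_{Y_\alpha}).$$

*Proof.* If $\mathrm{rank}(Y)\le k$, then $P=P_{Y_\alpha}$ for some $\alpha$, and the claim holds.

Otherwise, put $w_\alpha=\wedge Y_\alpha$. By the Cauchy–Binet formula, $\sum_\alpha w_\alpha w_\alpha^T$ is the $k$th exterior power of $YY^T$. Its largest eigenvalue is $\nu=\prod_{i\le k}\sigma_i(Y)^2>0$. A corresponding unit eigenvector $\xi$ is the exterior product of the singular vectors that define $P$. Hence,

$$\xi=\frac1\nu\sum_\alpha\langle w_\alpha,\xi\rangle w_\alpha,\qquad\sum_\alpha\langle w_\alpha,\xi\rangle^2=\nu,\qquad\|w_\alpha\|^2\le\nu.$$

For any $z$, the triangle and Cauchy–Schwarz inequalities give

$$\begin{aligned}\|(I-P)z\|=\|\xi\wedge z\|&\le\sum_\alpha\frac{|\langle w_\alpha,\xi\rangle|}{\sqrt\nu}\,\|(I-P_{Y_\alpha})z\|\\&\le\Big(\sum_\alpha\|(I-P_{Y_\alpha})z\|^2\Big)^{1/2}.\end{aligned}$$

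□

**Proof of Theorem 4:**

*Proof.* By (3) and Lemma 6,

$$0\preceq G-\tilde G_m\preceq\sum_\alpha X^T(I-P_{Y_\alpha})X.$$

For each fixed $\alpha$, $Y_\alpha$ is a uniform sample of $k$ columns of $X$. So each of the $\binom mk$ terms has the law of $G-\tilde G_k$. A unitarily invariant norm is monotone on psd matrices, and the result follows from the triangle inequality. □

**Proof of Theorem 5:**

*Proof.* Normalize the norm so that a rank-one projector has norm one. Both examples have one *large* column, $j$ *medium* columns, and $n-j-1$ *small* columns. Call a sample *bad* if it contains all the medium columns but not the large one. This has probability

$$p_m=\frac{\binom mj}{\binom nj}\cdot\frac{n-m}{n-j}. \tag{14}$$

We will show that, after rescaling, the error tends to one on bad samples and to zero on all others. Since there are finitely many samples, $\mathcal E_m/\mathcal E_k\to p_m/p_k$. Substituting $j=k$ and $j=k-1$ in (14) gives the two limits.

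*Part 1.* Let $e_0,\dots,e_k$ be orthonormal. The large column of $X$ is $\varepsilon^{-1}e_0$, the medium columns are $\sqrt n\,e_1,\dots,\sqrt n\,e_k$, and all the small columns equal $e_0$. Then $YY^T$ is diagonal. Assume that $\varepsilon^{-2}>n$.

On a bad sample, the entry of $YY^T$ for $e_0$ is below $n$, and the other $k$ entries equal $n$. So $Pe_0=0$, and $G-\tilde G_m$ has rank one and norm $\varepsilon^{-2}+n-k-1$.

On any other sample, $Pe_0=e_0$. Indeed, if the large column is present, then $e_0$ is the leading eigenvector. If a medium column is missing, then $Y$ has rank at most $k$, and contains a multiple of $e_0$ because $m\ge k$. In both cases, $\|G-\tilde G_m\|\le\mathrm{Tr}(G-\tilde G_m)\le kn$. Hence, $\varepsilon^2\|G-\tilde G_m\|$ has the required limits.

*Part 2.* Let $e_0,\dots,e_{k-1}$ be the standard basis of $\mathbb R^k$. Take the large point $\varepsilon e_0$, the medium points $\varepsilon^2e_1,\dots,\varepsilon^2e_{k-1}$, and the small points $i\varepsilon^3e_0$ for $i=1,\dots,n-k$. The kernel $\exp(-\|x-x'\|^2/2)$ has the feature map

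$$\phi(x)=e^{-\|x\|^2/2}\bigoplus_{r\ge0}\frac{x^{\otimes r}}{\sqrt{r!}}=u+x+O(\|x\|^2),$$

where $u$ is the unit vector of degree zero, and $\mathbb R^k$ is identified with the component of degree one. The columns of $X$ are these feature vectors. All constants below may depend on $n$ and $k$.

Every sampled column $y$ satisfies $\|(I-P)y\|\le\sigma_{k+1}(Y)$. All columns other than the large one equal $u+O(\varepsilon^2)$. So $Y$ is within $O(\varepsilon^2)$ of a matrix of rank at most $2\le k$, and $\sigma_{k+1}(Y)=O(\varepsilon^2)$. Since $m\ge2$, some column other than the large one is sampled, and thus $(I-P)u=O(\varepsilon^2)$.

It follows that the residual of the large column is $\varepsilon(I-P)e_0+O(\varepsilon^2)$, and all other residuals are $O(\varepsilon^2)$. Hence,

$$\varepsilon^{-2}\|G-\tilde G_m\|=\|(I-P)e_0\|^2+O(\varepsilon). \tag{15}$$

There are three cases.

(a) The large point is sampled. Its residual is then $O(\varepsilon^2)$, so $(I-P)e_0=O(\varepsilon)$.

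(b) The large point is not sampled, and at most $k-2$ medium points are. Then $Y$ is within $O(\varepsilon^4)$ of a matrix whose columns lie in the span of $u$, $e_0$ and at most $k-2$ other vectors. So $\sigma_{k+1}(Y)=O(\varepsilon^4)$. At least two small points are sampled, and their feature vectors differ by $(i-i')\varepsilon^3e_0+O(\varepsilon^6)$ with $i\ne i'$. Therefore, $(I-P)e_0=O(\varepsilon)$.

(c) The sample is bad. It then contains at least one small point. Thus $Y=Y_0+O(\varepsilon^3)$, where the columns of $Y_0$ are $u+\varepsilon^2e_1,\dots,u+\varepsilon^2e_{k-1}$ and one or more copies of $u$. We have $Y_0^Te_0=0$ and $\sigma_k(Y_0)\ge c\varepsilon^2$ for some constant $c>0$. Therefore,

$$\|Pe_0\|\le\frac{\|Y^Te_0\|}{\sigma_k(Y)}=O(\varepsilon).$$

So (15) tends to one on bad samples and to zero on all others. □
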